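# Cut descriptions of the k edge-disjoint L-hop-constrained paths polytope: a dichotomy for classes closed under replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph with terminals $s$ and $t$. The $k$ edge-disjoint $L$-hop-constrained paths polytope is the convex hull of the edge sets that contain $k$ edge-disjoint $st$-paths with at most $L$ edges each. Bendali, Diarrassouba, Mahjoub and Mailfert (2010) proved that for $L=3$ it is described by the trivial, $st$-cut and $L$-path-cut inequalities. We extend this description to all $k$ and $L$ on every graph whose $st$-paths of length at most $L$ satisfy Hoffman's switching axiom. On these graphs the system is moreover box-totally dual integral, and the polytope has the integer decomposition property. They include all graphs when $L\le3$, all triangle-free graphs when $L=4$, and all graphs of girth greater than $L$.

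We then consider the graph classes closed under duplicating and deleting edges and non-terminal nodes. For every $L$, the description holds on such a class if and only if its members avoid three obstructions, which can be detected in linear time. Every other such class contains, for each $k$, a graph whose relaxation has a fractional extreme point. On such a class, when $k$ may grow, the problem is NP-hard and there are polytopes of extension complexity $2^{\Omega(m/\log m)}$, where $m$ is the number of edges.

*Keywords:* Survivable network, hop-constrained paths, polytope, total dual integrality, dichotomy.

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with two terminals $s$ and $t$, and let $k\ge1$ and $L\ge2$ be integers. An *$L$-path* is an $st$-path with at most $L$ edges. A set $F\subseteq E$ is a *solution* if it contains $k$ edge-disjoint $L$-paths. Given edge costs, the *$k$ edge-disjoint $L$-hop-constrained paths problem* (kHPP) asks for a cheapest solution. Writing $\chi^F$ for the incidence vector of $F$, the associated polytope is
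$$\mathrm{kHPP}(G)=\mathrm{conv}\{\chi^F : F\subseteq E \text{ is a solution}\}.$$

Bendali et al. [4] showed that for $L=3$ this polytope is given by the trivial, $st$-cut and $L$-path-cut inequalities. For $L\ge4$ this is false in general. We strengthen their theorem, carry it to every $L$ on suitable graphs, and determine how far it can be carried on classes closed under replication.

Our first result (Theorem 3.1) concerns the *$L$-switchable* graphs, in which two $L$-paths can always be recombined at a common edge. On these graphs the same inequalities describe $\mathrm{kHPP}(G)$ for every $k$. They also form a box-totally dual integral system, and the polytope has the integer decomposition property. Every graph is 3-switchable, so this contains the theorem of [4] with stronger conclusions. For $L=4$ it applies to every graph that avoids one six-node subgraph, and in particular whenever $s$ or $t$ lies in no triangle.

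Our main result (Theorem 4.1) is a dichotomy for the classes that are closed under duplicating and deleting edges and non-terminal nodes. For each $L$ we identify the largest such class on which the description holds. It does not depend on $k$ and can be recognized in linear time. On a closed class not contained in it, other inequalities or additional variables cannot give a compact description: with $k$ part of the input, feasibility is NP-hard and no extended formulation has polynomial size. This converse concerns classes, and individual graphs whose nodes have many twins (Corollary 4.1). We do not classify all individual graphs.

In network design, disjoint paths protect a connection against link failures, and the hop limit controls the delay on each route. Closed classes arise when an architecture prescribes which kinds of equipment may be linked but leaves the number of devices of each kind free. The theorem of [4] treats the architecture in which every link is allowed. Our dichotomy treats every architecture and every hop limit.

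The $L$-path-cut inequalities are due to Dahl [6], who treated one path with $L\le3$. Huygens et al. [14] obtained the description for $k=2$ and $L\le3$, and Dahl et al. [7] for $L=2$ and all $k$. Huygens and Mahjoub [13] showed that for $L=4$ and $k=2$ even an integer formulation needs more inequalities. On general graphs, packing edge-disjoint $L$-paths is NP-hard for $L\ge5$ (Itai et al. [15]) and for $L=4$ (Bley and Neto [5]). Baier et al. [2] study the corresponding cut problem and the gaps between length-bounded flows and cuts. We know of no earlier characterization of the classes on which the description survives for $L\ge4$.

Several of our tools are borrowed. The switching axiom is Hoffman's [12]. Once it is verified, max-flow min-cut and integrality theorems are available from his theory (see also [16]). We give direct proofs because we need stronger properties of the system in the design variables. Lemma 3.1 is a case of a construction of Matuschke [17]. The second half of the proof of Lemma 3.3 is the known argument that letter-Cartesian languages are local; see Amarilli et al. [1]. Their "four-legged" languages, which make a cut problem in labelled digraphs hard, are analogous to our conflicts of type I. Disjoint bipartite matchings are a classical source of hardness [9].

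Section 2 introduces switchable graphs and the three obstructions. Section 3 proves the complete description, and Section 4 the dichotomy. Section 5 contains some closing remarks.

## 2. Notations and preliminary results

### 2.1. Notations

Graphs are finite and loopless, may have parallel edges, and come with terminals $s\ne t$. A node other than $s$ and $t$ is *inner*, and so is an edge with two inner ends. An $st$-path is read from $s$ to $t$ and is identified with its edge set. For an edge $e$ of such a path $P$, we write $P^{\le e}$ for the part of $P$ up to and including $e$, and $P^{>e}$ for the rest. We put $x(F)=\sum_{e\in F}x(e)$ and $z^+=\max\{z,0\}$.

A rational system $Ax\ge b$ is *totally dual integral* (TDI) if the dual of $\min\{cx: Ax\ge b\}$ has an integral optimal solution whenever $c$ is integral and the minimum is finite. It is *box-TDI* if it is TDI after the addition of arbitrary rational lower and upper bounds on the variables. A TDI system with integral right-hand side defines an integral polyhedron [8].

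A polytope $\Pi$ has the *integer decomposition property* if, for each integer $r\ge1$, every integral vector of $r\Pi$ is a sum of $r$ integral vectors of $\Pi$. The *extension complexity* of $\Pi$ is the least number of facets of a polytope that projects onto $\Pi$. It does not increase when passing to a face or a projection.

### 2.2. Valid inequalities

If $s\in W\subseteq V\setminus\{t\}$, the set $\delta(W)$ of edges leaving $W$ is an *$st$-cut*. Let $V_0,\dots,V_{L+1}$ be a partition of $V$ into nonempty sets with $s\in V_0$ and $t\in V_{L+1}$. The edges joining classes $V_i$ and $V_j$ with $|i-j|>1$ form an *$L$-path-cut*. Let $P_k(G)$ be the polytope defined by
$$x(\delta(W))\ge k\quad\text{for all $st$-cuts }\delta(W),\tag{2.1}$$
$$x(T)\ge k\quad\text{for all $L$-path-cuts }T,\tag{2.2}$$
$$0\le x(e)\le1\quad\text{for all }e\in E.\tag{2.3}$$
Call an edge set a *barrier* if it meets every $L$-path. The next observation is standard (cf. [4, 6]).

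**Lemma 2.1.** *Every $st$-cut and every $L$-path-cut is a barrier, and every barrier contains an $st$-cut or an $L$-path-cut.*

**Proof.** An $st$-cut meets every $st$-path. An $st$-path avoiding an $L$-path-cut advances by at most one class per edge, so it has more than $L$ edges.

Let $C$ be a barrier. If the component $W$ of $s$ in $G\setminus C$ misses $t$, then $\delta(W)\subseteq C$. Otherwise, for $0\le i\le L$, let $V_i$ be the set of nodes at distance $i$ from $s$ in $G\setminus C$, and let $V_{L+1}$ contain the other nodes. These sets are nonempty, $t\in V_{L+1}$, and the resulting $L$-path-cut lies in $C$. ∎

Hence $P_k(G)=\{x\in[0,1]^E: x(C)\ge k\text{ for all barriers }C\}$, and $\mathrm{kHPP}(G)\subseteq P_k(G)$.

### 2.3. Switchable graphs

The graph $G$ is *$L$-switchable* if, for all $L$-paths $P,Q$ and all $e\in P\cap Q$, the set $P^{\le e}\cup Q^{>e}$ contains an $L$-path. The two paths may traverse $e$ in opposite directions. This is Hoffman's axiom [12] for the family of $L$-paths.

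For an inner node $v$, let $\Lambda_s(v)$ be the set of lengths of the walks from $s$ to $v$ in which all nodes but the first are inner. Define $\Lambda_t(v)$ in the same way from $t$. Let $d_s(v)$ and $d_t(v)$ be the minima of these sets, with $\min\emptyset=\infty$. If $v$ is an end of an inner edge, both sets are closed under adding 2.

An *$L$-conflict* consists of an inner edge $uv$ and integers $a\in\Lambda_s(u)$, $b\in\Lambda_t(v)$, $a'$ and $b'$, such that $a+b\le L-1$, $a'+b'\le L-1$, and one of the following holds.

- **Type I:** $a'\in\Lambda_s(u)$, $b'\in\Lambda_t(v)$ and $a+b'\ge L$.
- **Type II:** $a'\in\Lambda_s(v)$, $b'\in\Lambda_t(u)$ and $a+b'\ge L+1$.

The conflict is *tight* if $a+b\ge L-2$ and $a'+b'\ge L-2$. All four integers are positive, and the defining inequalities give
$$a\ge a'+1,\quad b'\ge b+1,\quad a'+b\le L-2\qquad\text{in type I},\tag{2.4}$$
$$a\ge a'+2,\quad b'\ge b+2,\quad a'+b\le L-3\qquad\text{in type II}.\tag{2.5}$$
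So type I requires $L\ge4$, and type II requires $L\ge5$.

**Lemma 2.2.** *The graph $G$ is $L$-switchable in each of the following cases.*

1. *$G$ has no $L$-conflict. This always holds when $L\le3$.*
2. *$L=4$, and $G$ does not contain two node-disjoint triangles $spu$ and $vwt$ together with an edge $uv$.*
3. *$G$ has no cycle of length between $3$ and $L$.*

**Proof.** Suppose that $P,Q,e$ violate the axiom. If $e$ is incident with $s$ or $t$, then $P^{\le e}\cup Q^{>e}$ equals $Q$ or $P$. So $e=uv$ is inner, where $P$ visits $u$ first. Write $P=AeB$ and $Q=A'eB'$, and let $a,b,a',b'$ be the lengths of $A,B,A',B'$.

If $Q$ also visits $u$ first, then $AeB'$ is an $st$-walk in $P^{\le e}\cup Q^{>e}$. Its length exceeds $L$, which gives a conflict of type I. If $Q$ visits $v$ first, the walk $AB'$ gives a conflict of type II. This proves case 1.

If $L=4$, the conflict has type I, with $a'=b=1$ and $a=b'=2$. Write $A=(s,p,u)$ and $B'=(v,w,t)$. Since $P$ and $Q$ are paths, $p\ne v$ and $w\ne u$. Also $p\ne w$, as otherwise $(s,p,t)$ is an $L$-path in $P^{\le e}\cup Q^{>e}$. We obtain the subgraph excluded in case 2.

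For case 3, note that the union of two paths with the same ends and different lengths contains a cycle of length at least 3. In type I, apply this to the pairs $A,A'$ and $B,B'$. In type II, apply it to $Ae,A'$ and $eB,B'$. The lengths differ by (2.4) and (2.5). We get two cycles of total length at most $2L$, so one of them has length at most $L$. ∎

### 2.4. Replicas and obstructions

A graph $G$ is a *replica* of $H$ if some map $V(G)\to V(H)$ fixes $s$ and $t$, sends inner nodes to inner nodes, and preserves adjacency. Equivalently, $G$ arises from $H$ by duplicating and deleting inner nodes and edges. Here a duplicate of a node is a new node with the same neighbours. A class is *closed* if it contains all replicas of its members.

An *$L$-obstruction* is an inner edge whose ends can be named $u,v$ so that one of the following holds.

- **(O1)** $d_s(u)+d_t(v)\le L-3$.
- **(O2)** $d_s(u)+d_t(v)=L-2$, $\ d_s(u)+1\in\Lambda_s(u)$ and $d_t(v)+1\in\Lambda_t(v)$.
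- **(O3)** $L=5$, $v$ is adjacent to both $s$ and $t$, and $3\in\Lambda_s(u)\cap\Lambda_t(u)$.

Let $\mathcal G_L$ be the class of graphs with no $L$-obstruction.

**Lemma 2.3.** *A graph with an $L$-obstruction has a tight $L$-conflict, and a graph with an $L$-conflict has an $L$-obstruction. The class $\mathcal G_L$ is closed, consists of $L$-switchable graphs, and can be recognized in linear time.*

**Proof.** Each obstruction gives a tight conflict as follows.

- Under (O1), add multiples of 2 to obtain $i\in\Lambda_s(u)$ and $j\in\Lambda_t(v)$ with $i+j\in\{L-4,L-3\}$. Take $(a,b,a',b')=(i+2,j,i,j+2)$, of type I.
- Under (O2), let $i=d_s(u)$ and $j=d_t(v)$. Take $(i+1,j,i,j+1)$, of type I.
- Under (O3), take $(3,1,1,3)$, of type II.

Conversely, consider a conflict in a graph where no edge satisfies (O1). In type I,
$$L-2\le d_s(u)+d_t(v)\le a'+b\le L-2 .$$
Thus $a'=d_s(u)$ and $b=d_t(v)$. Then (2.4) and the bounds on $a+b$ and $a'+b'$ give $a=a'+1$ and $b'=b+1$. This is (O2).

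In type II, we have $a'\in\Lambda_s(v)$, $b\in\Lambda_t(v)$ and $a'+b\le L-3$. If $a'\ge2$ or $b\ge2$, the last edge of the corresponding walk to $v$ is inner and satisfies (O1). So $a'=b=1$. Then $L-2\le d_s(u)+d_t(v)\le3$, which forces $L=5$ and $a=b'=3$. This is (O3).

A conflict in a replica of $H$ maps to a conflict in $H$, so $\mathcal G_L$ is closed. Its members are $L$-switchable by Lemma 2.2. Finally, breadth-first search on the pairs (inner node, parity) finds the least even and least odd element of every $\Lambda_s(v)$ and $\Lambda_t(v)$. For the ends of inner edges these numbers determine the sets, so each edge can then be tested in constant time. ∎

For $L\le3$, the class $\mathcal G_L$ contains all graphs. For $L=4$ only (O2) can occur, and it requires a triangle through $s$ and a triangle through $t$. For $L\ge5$ the class is narrower, since (O1) already excludes the path $(s,u,v,t)$.

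The class contains dense graphs for every $L\ge3$. Arrange the nodes in tiers $N_0=\{s\},N_1,\dots,N_{L-2},N_{L-1}=\{t\}$. Allow all edges between consecutive tiers, all edges inside one tier $N_i$, and the edge $st$. Then (O1) and (O3) do not occur. An edge satisfying (O2) would go from some $N_j$ to $N_{j+1}$, and its two longer walks would require both $i\le j$ and $i\ge j+1$. For $L=3$ this example is the complete graph.

## 3. Complete description of kHPP(G)

Throughout this section $G$ is $L$-switchable. We assume that it has an $L$-path. Otherwise the empty set is a barrier, $P_k(G)=\mathrm{kHPP}(G)=\emptyset$, and Theorem 3.1 is trivial. For $w\in\mathbb R^E_+$, let $\mu(w)$ be the minimum of $w(P)$ over all $L$-paths $P$.

### 3.1. Packing barriers

Given $w\in\mathbb R_+^E$, let $\alpha(e)$ be the minimum of $w(Q^{\le e})-w(e)$ over the $L$-paths $Q$ containing $e$. Put $\alpha(e)=\infty$ if there is no such path. Following [17], define
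$$C_\theta=\{e\in E:\ \alpha(e)\le\theta<\alpha(e)+w(e)\}.$$

**Lemma 3.1.** *If $0\le\theta<\mu(w)$, then $C_\theta$ is a barrier.*

**Proof.** Let $P$ be an $L$-path. Its first edge has $\alpha=0$, so $P$ has a last edge $e$ with $\alpha(e)\le\theta$. Suppose that $e\notin C_\theta$. A path $Q$ attaining $\alpha(e)$ then has $w(Q^{\le e})\le\theta<\mu(w)$.

Take an $L$-path $R\subseteq Q^{\le e}\cup P^{>e}$. Since $w(R)\ge\mu(w)$, it has an edge outside $Q^{\le e}$. The first such edge $f$ lies in $P^{>e}$ and satisfies $\alpha(f)\le w(Q^{\le e})\le\theta$. This contradicts the choice of $e$. ∎

**Lemma 3.2.** *For all rational vectors $0\le l\le l'$, the system formed by (2.1), (2.2) and $l\le x\le l'$ is TDI.*

**Proof.** Assume that the system is feasible, and let $c\in\mathbb Z^E$. Let $\mathcal C$ be the family of $st$-cuts and $L$-path-cuts. For $y\in\mathbb R_+^{\mathcal C}$ put $w_y=\sum_C y_C\chi^C$. The dual program is
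$$\max\Big\{k\sum_C y_C+lp-l'q\ :\ w_y+p-q=c,\ \ y,p,q\ge0\Big\}.$$
For fixed $y$, an optimal choice is $p=(c-w_y)^+$ and $q=(w_y-c)^+$, and these vectors are integral if $y$ is. The objective value is then
$$g(y)=k\sum_C y_C-\sum_{e\in E}\varphi_e(w_y(e)),\qquad \varphi_e(z)=l'(e)\,(z-c(e))^+-l(e)\,(c(e)-z)^+ .$$
Each $\varphi_e$ is nondecreasing, and is affine between consecutive integers.

Let $y$ maximize $g$, and put $w=w_y$ and $\mu=\mu(w)$. Every $L$-path meets every member of $\mathcal C$, so $\mu\ge\sum_C y_C$. Choose $\tau$ uniformly in $[0,1)$, and list the barriers $C_\theta$ with $\theta\in(\tau+\mathbb Z)\cap[0,\mu)$. The expected length of the list is $\mu$.

Let $N_e$ be the number of listed barriers that contain $e$. It counts the points of $\tau+\mathbb Z$ in a half-open interval of some length $\lambda_e\le w(e)$. Hence $N_e\in\{\lfloor\lambda_e\rfloor,\lceil\lambda_e\rceil\}$ and $\mathbb E N_e=\lambda_e$. It follows that
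$$\mathbb E\,\varphi_e(N_e)=\varphi_e(\lambda_e)\le\varphi_e(w(e)).$$

By Lemma 2.1, replace each listed barrier by a fixed member of $\mathcal C$ contained in it. Let $y^\tau$ record the multiplicities in the new list. This vector is integral and $w_{y^\tau}(e)\le N_e$ for all $e$. Therefore
$$\mathbb E\,g(y^\tau)\ge k\mu-\sum_e\varphi_e(w(e))\ge g(y),$$
and some $y^\tau$ is optimal. ∎

### 3.2. Graph transformation

The proof in [4] uses one auxiliary digraph, in which an inner edge has two copies. We use one digraph for each positive cost vector, and each edge has at most one copy. For $c\in\mathbb R^E$ with all entries positive, let $\mathcal P_c$ be the family of $L$-paths of cost $\mu(c)$.

The digraph $\tilde G_c$ has a source $\tilde s$ and a sink $\tilde t$. For each edge $e$ on a member of $\mathcal P_c$, it has two nodes $e^-,e^+$ and an arc $\tilde e=(e^-,e^+)$. Its other arcs are:

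- $(\tilde s,e^-)$, if $e$ is the first edge of a member of $\mathcal P_c$;
- $(e^+,f^-)$, if $f$ immediately follows $e$ on a member of $\mathcal P_c$;
- $(e^+,\tilde t)$, if $e$ is the last edge of a member of $\mathcal P_c$.

**Lemma 3.3.** *The digraph $\tilde G_c$ is acyclic. The sequences of arcs $\tilde e$ along its $\tilde s\tilde t$-dipaths are exactly the edge sequences of the members of $\mathcal P_c$.*

**Proof.** Let $P,Q\in\mathcal P_c$ share an edge $e$. Take $L$-paths $R\subseteq P^{\le e}\cup Q^{>e}$ and $R'\subseteq Q^{\le e}\cup P^{>e}$. Then
$$2\mu(c)\le c(R)+c(R')\le c(P^{\le e})+c(Q^{>e})+c(Q^{\le e})+c(P^{>e})=2\mu(c).$$
So $R\in\mathcal P_c$. Since $c$ is positive, $R$ is the disjoint union of $P^{\le e}$ and $Q^{>e}$. The first is a subpath of $R$ starting at $s$, and the second is empty or a subpath ending at $t$. Thus $P^{\le e}$ followed by $Q^{>e}$ is the edge sequence of a member of $\mathcal P_c$.

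Now suppose that a directed walk from $\tilde s$ passes through $\tilde e_1,\dots,\tilde e_j$ in this order. We claim that $e_1,\dots,e_j$ is an initial segment of a member of $\mathcal P_c$. This is clear for $j=1$. For $j>1$, take by induction a member $P$ beginning with $e_1,\dots,e_{j-1}$, and a member $Q$ on which $e_j$ follows $e_{j-1}$. Recombining them at $e_{j-1}$ proves the claim.

In particular, no such walk repeats an arc $\tilde e$. Every node is reachable from $\tilde s$, so $\tilde G_c$ is acyclic. If the walk ends at $\tilde t$, then $e_j$ is incident with $t$ and the segment is a whole path. Conversely, every member of $\mathcal P_c$ gives a dipath by construction. ∎

**Lemma 3.4.** *Let $\kappa\ge1$ be an integer, and let $x\in\mathbb Z_+^E$ satisfy $x(C)\ge\kappa$ for all barriers $C$. Then, for some positive $c$, the digraph $\tilde G_c$ carries an integral $\tilde s\tilde t$-flow $f$ of value $\kappa$ with $f(\tilde e)\le x(e)$ for every arc $\tilde e$.*

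**Proof.** Let $D=\mathrm{conv}\{\chi^P:P\text{ is an $L$-path}\}+\mathbb R_+^E$. For every $w\ge0$, Lemma 3.1 gives
$$wx\ \ge\ \int_0^{\mu(w)}x(C_\theta)\,d\theta\ \ge\ \kappa\,\mu(w).$$
So no hyperplane separates $x$ from $\kappa D$, and $x\in\kappa D$.

Let $z$ minimize $z(E)$ subject to $z\in\kappa D$ and $z\le x$. Let $q\ge0$ be optimal dual multipliers of the constraints $z\le x$. Then $z$ minimizes $cz$ over $\kappa D$, where $c=\mathbf 1+q$. As $c$ is positive,
$$z=\sum_{P\in\mathcal P_c}\lambda_P\chi^P\quad\text{with }\lambda\ge0,\ \ \sum_P\lambda_P=\kappa .$$
This gives a flow of value $\kappa$ in $\tilde G_c$ that respects the integral capacities $x(e)$ on the arcs $\tilde e$. By the integrality of network flows, there is an integral one. ∎

### 3.3. The polytope

**Theorem 3.1.** *Let $k\ge1$ and $L\ge2$, and let $G$ be $L$-switchable. Then:*

1. *the system (2.1)–(2.3) is box-TDI;*
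2. *$\mathrm{kHPP}(G)=P_k(G)$;*
3. *$\mathrm{kHPP}(G)$ has the integer decomposition property.*

**Proof.** Statement 1 follows from Lemma 3.2: keep the strongest lower and upper bound on each variable, and give the other bounds multiplier zero. In particular, $P_k(G)$ is integral.

Let $x$ be an integral vector of $rP_k(G)$. We show that $x$ is a sum of $r$ incidence vectors of solutions. Lemma 3.4 gives an integral flow $f$ of value $rk$ in some $\tilde G_c$, with $f(\tilde e)\le x(e)\le r$. We split it as in [3].

The flow $f/r$ has value $k$, so there is an integral flow $f_1$ of value $k$ with $\lfloor f/r\rfloor\le f_1\le\lceil f/r\rceil$. Then $f_1\le f$, $f_1(\tilde e)\le1$ and $(f-f_1)(\tilde e)\le r-1$. By induction, $f=f_1+\dots+f_r$, where each $f_i$ is an integral flow of value $k$ with $f_i(\tilde e)\le1$.

By Lemma 3.3, each set $F_i=\{e:f_i(\tilde e)=1\}$ is a union of $k$ edge-disjoint $L$-paths. An edge $e$ lies in at most $x(e)$ of these sets. Since $x(e)\le r$, we can add it to further sets until it lies in exactly $x(e)$ of them. The sets remain solutions, and their incidence vectors sum to $x$.

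The case $r=1$ shows that every extreme point of $P_k(G)$ lies in $\mathrm{kHPP}(G)$, which proves statement 2. The general case is then statement 3. ∎

**Corollary 3.1.** *The conclusions of Theorem 3.1 hold for every $k$ in each case of Lemma 2.2. On $L$-switchable graphs, $\mathrm{kHPP}(G)$ has an extended formulation of size $O(L|E|)$, and the kHPP is solvable in polynomial time, even if $k$ and $L$ are part of the input.*

**Proof.** Only the second sentence needs proof. We may assume $L\le|V|$. Use the hop-indexed network (cf. [11]) with nodes $(v,i)$ for $0\le i\le L$. For $i<L$, each edge $uv$ gives arcs $(u,i)\to(v,i+1)$ and $(v,i)\to(u,i+1)$, and there is an arc $(t,i)\to(t,i+1)$.

Consider the vectors $x\in[0,1]^E$ for which some flow of value $k$ from $(s,0)$ to $(t,L)$ puts a total of at most $x(e)$ on the copies of each edge $e$. They include the incidence vectors of all solutions. They lie in $P_k(G)$, because each dipath of the flow is a walk containing an $L$-path. By Theorem 3.1 they form exactly $\mathrm{kHPP}(G)$. Minimizing the cost over this formulation, and then the coordinates of $x$ lexicographically, yields an optimal solution. ∎

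## 4. The dichotomy

Let $H$ be a graph with an $L$-obstruction. By Lemma 2.3 it has a tight conflict $(uv;a,b,a',b')$, which we fix for Sections 4.1–4.3.

### 4.1. Frames

Take a simple bipartite graph $\Gamma$, and call the nodes of its two sides *$u$-nodes* and *$v$-nodes*. Add terminals $s$ and $t$. A *leg* is a path from a node of $\Gamma$ to a terminal, all of whose internal nodes are new. A *frame* is obtained by giving each node of $\Gamma$ at most one red leg and at most one blue leg, according to the following table.

| Colour | At a $u$-node | At a $v$-node |
|---|---|---|
| red | *long*: length $a$, to $s$ | *short*: length $b$, to $t$ |
| blue, type I | *short*: length $a'$, to $s$ | *long*: length $b'$, to $t$ |
| blue, type II | *long*: length $b'$, to $t$ | *short*: length $a'$, to $s$ |

A frame is simple, because $a\ne a'$ and $b\ne b'$. It is a replica of $H$: send the $u$-nodes to $u$, the $v$-nodes to $v$, and each leg along the corresponding walk of the conflict.

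A *red path* consists of an edge of $\Gamma$ and red legs at both its ends. A *blue path* is defined likewise. Each such path has one short leg and one long leg.

**Lemma 4.1.** *In a frame, all red and blue paths are $L$-paths. Every other $L$-path contains two short legs.*

**Proof.** An $st$-path consists of a leg to $s$, a path of $\Gamma$ (possibly without edges), and a leg to $t$.

Suppose that both legs are long. In type I they are attached to opposite sides of $\Gamma$, so the length is at least $a+b'+1>L$. In type II it is at least $a+b'>L$.

Suppose that exactly one leg is long. Then the legs have the same colour and are attached to opposite sides, so the middle part has odd length. By tightness, the legs have total length $L-2$ or $L-1$. Hence the path is an $L$-path exactly when its middle part is a single edge. ∎

### 4.2. Fractional extreme points

**Lemma 4.2.** *For every $k\ge1$, the graph $H$ has a simple replica $G$, with at most $(k+3)L$ inner nodes, such that $P_k(G)$ has a fractional extreme point.*

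**Proof.** We first construct a frame, an integer $h$ and a set $M$ of $2h+1$ *marked* edges with two properties:

(i) every $L$-path of the frame contains at least two marked edges;

(ii) there are $2h+1$ $L$-paths such that no edge lies on more than two of them.

*Type II.* Let $\Gamma$ be a single edge, with legs of both colours at both ends. There are three $L$-paths: the red path, the blue path, and the union of the two short legs. Mark the edge of $\Gamma$ and one edge of each short leg. Then (i) and (ii) hold with $h=1$.

*Type I.* Let $\Gamma$ be the cycle $u_1v_1u_2v_2u_3v_3$. Attach red legs at $u_1,u_3,v_2,v_3$ and blue legs at $u_1,u_2,v_1,v_3$. Mark the edge $u_1v_3$, one edge of each of the four short legs, and one edge of each of the long legs at $u_3$ and $v_1$. Consider the following seven $L$-paths.

| Path | Marked parts it contains |
|---|---|
| red, through $u_1v_3$ | edge $u_1v_3$, short leg at $v_3$ |
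| red, through $u_3v_3$ | short leg at $v_3$, long leg at $u_3$ |
| red, through $u_3v_2$ | long leg at $u_3$, short leg at $v_2$ |
| $u_2v_2$ with two short legs | short leg at $v_2$, short leg at $u_2$ |
| blue, through $u_2v_1$ | short leg at $u_2$, long leg at $v_1$ |
| blue, through $u_1v_1$ | long leg at $v_1$, short leg at $u_1$ |
| blue, through $u_1v_3$ | short leg at $u_1$, edge $u_1v_3$ |

The fourth is an $L$-path by (2.4). The table includes all red and blue paths, and all short legs are marked, so (i) follows from Lemma 4.1. Each part named in the right column lies on exactly two of the seven paths. Every other edge lies on at most one. Thus (ii) holds with $h=3$.

In both cases, obtain $G$ by adding to the frame $k-1$ $st$-paths of length $a+b+1$ with new internal nodes. It is a simple replica of $H$ with at most $4L+(k-1)L$ inner nodes.

Let $\bar x$ equal $1/(h+1)$ on the frame and $1$ on the added paths. A barrier contains an edge of each added path and, by (ii), at least $h+1$ edges of the frame. So $\bar x\in P_k(G)$.

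Let $x$ be an integral point of $P_k(G)$. Its support contains an $L$-path of the frame. Otherwise the frame edges with $x(e)=0$, together with one edge of each added path, would form a barrier of weight at most $k-1$. By (i), $x(M)\ge2$. But $\bar x(M)=(2h+1)/(h+1)<2$, so $\bar x$ is not a convex combination of integral points of $P_k(G)$. ∎

### 4.3. Encoding satisfiability

**Lemma 4.3.** *Let $\Phi$ be a formula in conjunctive normal form with nonempty clauses, $n$ variables and $N$ occurrences of literals. For fixed $H$ and $L$, one can construct in polynomial time a frame $G$ with $\Theta(n+N)$ edges and an integer $k$ such that:*

1. *$G$ has $k$ edge-disjoint $L$-paths if and only if $\Phi$ is satisfiable;*
2. *a face of $\mathrm{kHPP}(G)$ projects onto the convex hull of the satisfying assignments of $\Phi$.*

**Proof.** *Variables.* For a variable $\xi_j$ with $n_j$ occurrences, take a cycle $Z_j$ of length $4(n_j+1)$ that alternates between $u$-nodes and $v$-nodes. Give each of its nodes a red leg. Let $M_j^0$ and $M_j^1$ be its two perfect matchings. Divide $Z_j$ into $n_j+1$ blocks of four consecutive nodes. The first three nodes of each block span one edge of $M_j^0$ and one edge of $M_j^1$. In the first block, call these edges $e_j^0$ and $e_j^1$.

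Assign the other blocks to the occurrences of $\xi_j$. In the block of an occurrence $o$, let $e_o$ be the edge of this pair that lies in $M_j^0$ if the literal is positive, and in $M_j^1$ if it is negative. Thus, for an assignment $\xi\in\{0,1\}^n$,
$$e_o\in M_j^{\xi_j}\iff\text{the literal of $o$ is false under }\xi.\tag{4.1}$$
The edges $e_o$ are pairwise node-disjoint. Because of the fourth node of each block, no edge of a cycle joins two of them.

*Clauses.* Let $U$ be the side of $\Gamma$ on which blue legs are short, and $U'$ the other side. Write $e_o=p_oq_o$ with $p_o\in U$. For each clause $K$ add a node $r_K\in U$. For each occurrence $o$ in $K$ add a node $m_o\in U'$ and edges $r_Km_o$ and $m_op_o$. Give blue legs to all nodes $r_K,m_o,p_o,q_o$.

This defines $G$. The middle edges of the red paths are the edges of the cycles. Those of the blue paths are the edges $r_Km_o$, $m_op_o$ and $e_o$. Let $k$ be the number of short legs.

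*Statement 1.* Consider $k$ edge-disjoint $L$-paths. By Lemma 4.1, each contains a short leg. So each contains exactly one, all of them are red or blue, and every short leg is used.

The middle edges of the red paths form a matching that covers all $v$-nodes of the cycles. This matching is therefore $\bigcup_jM_j^{\xi_j}$ for some $\xi\in\{0,1\}^n$. The middle edges of the blue paths form a matching, edge-disjoint from the first, that covers all nodes $r_K$ and $p_o$. If $r_K$ is matched to $m_o$, then $p_o$ must be matched through $e_o$. By (4.1), the literal of $o$ is true. Hence $\xi$ satisfies $\Phi$.

Conversely, let $\xi$ satisfy $\Phi$. Take the red paths through $\bigcup_jM_j^{\xi_j}$. In each clause $K$, choose a true occurrence $o$. Take the blue paths through $r_Km_o$, through $e_o$, and through $m_{o'}p_{o'}$ for the other occurrences $o'$ in $K$. By (4.1) these are $k$ edge-disjoint $L$-paths. Note that their union contains $e_j^{\xi_j}$ and avoids $e_j^{1-\xi_j}$.

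*Statement 2.* Every solution contains all edges $e_j^{\xi_j}$ for some satisfying assignment $\xi$. So the inequalities $x(e_j^0)+x(e_j^1)\ge1$ are valid for $\mathrm{kHPP}(G)$. Consider the face on which all of them are tight. At each of its extreme points, the vector $(x(e_j^1))_{j=1}^n$ is a satisfying assignment. By the preceding paragraph, every satisfying assignment occurs in this way. ∎

### 4.4. Closed classes

We use the following theorem of Göös, Jain and Watson [10, Theorem 1 and the remark after it]: there is an infinite family of bounded-degree graphs whose stable set polytopes have extension complexity $2^{\Omega(n/\log n)}$, where $n$ is the number of nodes.

**Theorem 4.1.** *Fix $L\ge2$, and let $\mathcal G$ be a closed class of graphs.*

**(A)** *Suppose that no member of $\mathcal G$ has an $L$-obstruction. Then, for all $G\in\mathcal G$ and $k\ge1$, the system (2.1)–(2.3) is box-TDI and describes $\mathrm{kHPP}(G)$. This polytope has the integer decomposition property and an extended formulation of size $O(L|E|)$, and the kHPP is solvable in polynomial time on $\mathcal G$.*

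**(B)** *Suppose that some member of $\mathcal G$ has an $L$-obstruction. Then the following hold, even for the simple graphs of $\mathcal G$.*

1. *For every $k\ge1$ there is $G\in\mathcal G$ such that $P_k(G)$ has a fractional extreme point.*
2. *It is NP-hard to decide, given $G\in\mathcal G$ and $k$, whether $\mathrm{kHPP}(G)\ne\emptyset$.*
3. *For infinitely many $m$, there are a graph $G\in\mathcal G$ with $m$ edges and an integer $k$ such that $\mathrm{kHPP}(G)$ has extension complexity $2^{\Omega(m/\log m)}$.*

**Proof.** Part (A) follows from Lemma 2.3, Theorem 3.1 and Corollary 3.1.

For (B), let $H\in\mathcal G$ have an obstruction. All its replicas lie in $\mathcal G$. Statement 1 is Lemma 4.2, and statement 2 follows from Lemma 4.3 and the NP-hardness of satisfiability.

For statement 3, take an $n$-node graph of the family in [10]. Let $\Phi$ have a clause $\neg\xi_i\vee\neg\xi_j$ for each of its edges $ij$. The satisfying assignments are the incidence vectors of the stable sets. Since the degrees are bounded, Lemma 4.3 gives a frame $G$ with $m=\Theta(n)$ edges. A face of $\mathrm{kHPP}(G)$ projects onto the stable set polytope, and the bound follows. ∎

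**Corollary 4.1.** *Let $k\ge1$ and $L\ge2$.*

1. *$\mathcal G_L$ is the largest closed class on which $\mathrm{kHPP}(G)=P_k(G)$.*
2. *Suppose that every inner node of $G$ belongs to a set of at least $(k+3)L$ inner nodes with the same neighbours. Then $\mathrm{kHPP}(G)=P_k(G)$ if and only if $G$ has no $L$-obstruction.*

**Proof.** Statement 1 and the sufficiency in statement 2 follow from Lemma 2.3 and Theorem 4.1.

For the necessity, suppose that $G$ has an obstruction, and let $G'$ be its replica from Lemma 4.2. By choosing distinct nodes with the same neighbours, we can make the map from $G'$ to $G$ injective. So $G'$ is a subgraph of $G$. The barriers of $G'$ are exactly the sets $C\cap E(G')$, where $C$ is a barrier of $G$. Hence $P_k(G')$ is the face of $P_k(G)$ on which $x$ vanishes outside $E(G')$, and $P_k(G)$ has a fractional extreme point. ∎

## 5. Concluding remarks

For every hop limit, we have determined the closed classes on which the trivial, $st$-cut and $L$-path-cut inequalities describe the kHPP polytope. On these classes the system is also box-TDI and the polytope has the integer decomposition property. On all other closed classes, with $k$ part of the input, the problem is NP-hard and has no compact linear formulation. The results of [4, 7, 14] correspond to $L\le3$, where no obstruction can occur.

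Two questions remain open. First, switchability is sufficient for an individual graph, but we have not characterized the individual graphs for which the description holds for all $k$, even when $L=4$. Second, Section 3 relies on the switching axiom at edges. It would be interesting to find the corresponding dichotomy for node-disjoint paths.

## References

[1] A. Amarilli, W. Gatterbauer, N. Makhija, M. Monet, M. Muñoz, Resilience for regular path queries: towards a complexity classification, arXiv:2412.09411.

[2] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, M. Skutella, Length-bounded cuts and flows, ACM Trans. Algorithms 7 (2010).

[3] S. Baum, L.E. Trotter, Integer rounding and polyhedral decomposition for totally unimodular systems, in: Optimization and Operations Research, Springer, 1978, 15–23.

[4] F. Bendali, I. Diarrassouba, A.R. Mahjoub, J. Mailfert, The k edge-disjoint 3-hop-constrained paths polytope, Discrete Optim. 7 (2010) 222–233.

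[5] A. Bley, J. Neto, Approximability of 3- and 4-hop bounded disjoint paths problems, in: Proc. IPCO 2010, 205–218.

[6] G. Dahl, Notes on polyhedra associated with hop-constrained paths, Oper. Res. Lett. 25 (1999) 97–100.

[7] G. Dahl, D. Huygens, A.R. Mahjoub, P. Pesneau, On the k edge-disjoint 2-hop-constrained paths polytope, Oper. Res. Lett. 34 (2006) 577–582.

[8] J. Edmonds, R. Giles, A min-max relation for submodular functions on graphs, Ann. Discrete Math. 1 (1977) 185–204.

[9] A.M. Frieze, Complexity of a 3-dimensional assignment problem, European J. Oper. Res. 13 (1983) 161–164.

[10] M. Göös, R. Jain, T. Watson, Extension complexity of independent set polytopes, SIAM J. Comput. 47 (2018) 241–269; arXiv:1604.07062.

[11] L. Gouveia, Using variable redefinition for computing lower bounds for minimum spanning and Steiner trees with hop constraints, INFORMS J. Comput. 10 (1998) 180–188.

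[12] A.J. Hoffman, A generalization of max flow–min cut, Math. Program. 6 (1974) 352–359.

[13] D. Huygens, A.R. Mahjoub, Integer programming formulations for the two 4-hop-constrained paths problem, Networks 49 (2007) 135–144.

[14] D. Huygens, A.R. Mahjoub, P. Pesneau, Two edge-disjoint hop-constrained paths and polyhedra, SIAM J. Discrete Math. 18 (2004) 287–312.

[15] A. Itai, Y. Perl, Y. Shiloach, The complexity of finding maximum disjoint paths with length constraints, Networks 12 (1982) 277–286.

[16] M. Martens, S.T. McCormick, A polynomial algorithm for weighted abstract flow, in: Proc. IPCO 2008.

[17] J. Matuschke, Decomposition of probability marginals for security games in max-flow/min-cut systems, arXiv:2211.04922.
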